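# Price of Uncorrelation: a short proof of the tight bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Price of Uncorrelation* measures what a team loses against an adversary when its members must randomize independently. Basilico, Celli, De Nittis, and Gatti proved that its worst-case value is exactly $m^{n-2}$ in games with $n-1$ teammates, $m$ actions per player, and nonnegative team payoffs. They also gave a polynomial-time way to turn a correlated strategy into independent ones within this factor. We give a shorter proof of the whole result, with no case analysis. The upper bound uses only that a sum of nonnegative payoffs is at least each of its terms. Tightness takes one application of the inequality of arithmetic and geometric means. For the same games, with $n\ge3$ and $m\ge2$, we also determine the worst-case approximation factor of their iterated linear programming algorithm from every fixed initialization.

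## Introduction

In an adversarial team game, several players with a common utility face one opponent with the opposite utility. Von Stengel and Koller (1997) introduced the Team–maxmin equilibrium for teammates who can agree on their strategies but cannot share randomness. This equilibrium is hard to compute (Hansen et al. 2008; Borgs et al. 2010), whereas a team with shared randomness finds its optimal strategy by linear programming. It is therefore natural to ask how far apart the two values can be.

The main theorem of Basilico et al. (2017a, Theorems 2 and 3) answers the question: with $n$ players, $m$ actions each, and team payoffs in $[0,1]$, the largest ratio is $m^{n-2}$. Their proof of the upper bound follows the probabilities of individual joint actions through three cases, according to the shape of the support of the correlated strategy. It also relabels actions, passes to worst-case payoffs, and argues that the adversary's strategy is unchanged. Their proof of tightness determines the supports of two equilibria and then appeals to symmetry. For independent strategies this last step needs further justification, because the optimization problem is not convex.

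We know of no simpler published proof. Celli and Gatti (2018) quote the theorem and reuse its extremal game in extensive form. Orzech and Rinard (2023) obtain smaller ratios in congestion games. Schulman and Vazirani (2019) study an additive gap between two teams, whose relation to the factor $m^{n-2}$ is explained by Orzech and Rinard. Our comparison is with the November 2016 text of Basilico et al. (2017a). We have not consulted the full texts of their related journal article (2017b) or of Schulman and Vazirani.

**Original contributions.** First, we prove the theorem by averaging the payoffs over the actions of all teammates but one. Each payoff is at most $m^{n-2}$ times the corresponding average, and correlation is worthless in the averaged game because only one teammate affects it. Tightness follows by multiplying together the team's utilities against the adversary's $m$ actions. The original proof is already elementary, and our simplification lies in the argument alone: the extremal game and the idea of combining one marginal with uniform strategies belong to Basilico et al. Comparison with a marginal times a uniform distribution is also standard in bounds on max-information (see Nuradha and Wilde 2023, Appendix C, for a quantum version).

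Second, we apply the averaging argument to the algorithm `IteratedLP`. Basilico et al. place its worst-case factor from the uniform initialization between $1/m^{n-1}$ and $1/m^{n-2}$, and leave general initializations open. For $n\ge3$, $m\ge2$, and nonnegative payoffs, we give the exact factor for each fixed initialization. The proof of the main theorem does not use this result. All proofs are in the Appendix.

## Preliminaries

There are $n\ge2$ players, and player $i$ has actions $A_i=\{1,\dots,m_i\}$. The team is $T=\{1,\dots,n-1\}$, with joint actions $A_T=A_1\times\dots\times A_{n-1}$. When the team plays $a\in A_T$ and the adversary plays $t\in A_n$, the team receives $U_T(a,t)$ and the adversary receives $-U_T(a,t)$. **We assume $U_T\ge0$ throughout.** This includes the normalization to $[0,1]$ used by Basilico et al.

A *correlated strategy* is a probability distribution $p$ on $A_T$. A *mixed profile* $s=(s_i)_{i\in T}$ consists of a distribution on each $A_i$, and is identified with their product. We write $s_{-i}$ for the strategies of the teammates other than $i$. Functions of actions are extended to distributions by expectation.

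By linearity, the adversary always has a pure best response, so $p$ *guarantees* the utility $\min_t U_T(p,t)$. The Correlated–team maxmin value and the Team–maxmin value are, respectively,
$$
v_C=\max_{p}\min_{t}U_T(p,t),\qquad v_M=\max_{s}\min_{t}U_T(s,t).
$$

## Team–maxmin and Correlated–team maxmin equilibria

**Definition 1** (Basilico et al. 2017a). When $v_M>0$, the Price of Uncorrelation is $\mathrm{PoU}=v_C/v_M$.

The next two statements together form the main theorem of Basilico et al. We begin with the lower bound on the worst case.

**Theorem 1.** *For every $n\ge2$ and $m\ge1$, some game with $n$ players, $m$ actions each, and team payoffs in $\{0,1\}$ has $\mathrm{PoU}=m^{n-2}$.*

The matching upper bound is constructive. It allows unequal numbers of actions and applies to every correlated strategy, optimal or not.

**Theorem 2.** *Let $U_T\ge0$ and $K=m_2\cdots m_{n-1}$. From a correlated strategy guaranteeing $v$, one can compute in polynomial time a mixed profile guaranteeing at least $v/K$. Hence $v_C\le Kv_M$, and with $m$ actions per player $\mathrm{PoU}\le m^{n-2}$.*

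Basilico et al. remark that $m$ can be replaced by the size of the support. This refinement follows by deleting the teammates' unused actions before applying Theorem 2, which then returns exactly their profile. Any teammate can take the role of player 1.

## Algorithms to approximate a Team–maxmin equilibrium

**A single matrix game.** In the proof of Theorem 2, teammates $2,\dots,n-1$ play uniformly whatever the correlated strategy is. We may therefore fix their strategies in advance and solve the remaining $m_1\times m_n$ zero-sum game between player 1 and the adversary. This guarantees at least $v_C/K$ without computing any correlated strategy.

**Iterating linear programming.** The algorithm `IteratedLP` of Basilico et al. starts from a mixed profile $\hat s$. In each round, with current profile $s$, it solves for every $i\in T$ the linear program
$$
\max_{x}\min_t U_T(x,s_{-i},t),
$$
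where $x$ ranges over the mixed strategies of player $i$. One teammate with the largest optimum then adopts an optimal $x$. The guaranteed utility never decreases, since $x=s_i$ is feasible.

We consider runs with at least one completed round, no restarts, and $\hat s$ fixed independently of the payoffs. The *worst-case approximation factor* is the infimum, over games of the given size with $v_M>0$, of the utility guaranteed by the output divided by $v_M$.

**Theorem 3.** *Consider games with $n\ge3$ players, $m\ge2$ actions each, and $U_T\ge0$. Fix $\hat s$ and let $\mu_i=\min_{a_i}\hat s_i(a_i)$. Under every tie-breaking rule, the worst-case approximation factor of* `IteratedLP` *started from $\hat s$ is*
$$
\rho=\max_{i\in T}\prod_{j\in T\setminus\{i\}}\mu_j .
$$

Since $\mu_j\le1/m$, the uniform initialization is optimal in the worst case, with factor exactly $1/m^{n-2}$.

## Conclusions

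For nonnegative payoffs, the tight bound $m^{n-2}$ follows from two elementary inequalities and needs no information about the structure of equilibria. The same guarantee is achieved by solving one $m\times m$ matrix game, and further rounds of `IteratedLP` do not improve it in the worst case. The effect of random restarts remains to be analyzed.

## Appendix: Proofs of the Theorems

**Proof of Theorem 1.** Let the team receive $1$ if all $n$ players choose the same action, and $0$ otherwise.

*Correlated value.* The $m$ utilities $U_T(p,t)=p(t,\dots,t)$ sum to at most $1$ and can all equal $1/m$. Thus $v_C=1/m$.

*Team–maxmin value.* By the inequality of arithmetic and geometric means, $\prod_t s_i(t)\le m^{-m}$. Hence every mixed profile satisfies
$$
\Big(\min_t U_T(s,t)\Big)^m\le\prod_{t=1}^m\prod_{i\in T}s_i(t)\le m^{-m(n-1)},
$$
with equality for the uniform profile. Thus $v_M=1/m^{n-1}$ and $\mathrm{PoU}=m^{n-2}$. $\square$

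**Proof of Theorem 2.** Write a joint action as $(a_1,b)$, where $b$ is one of the $K$ joint actions of teammates $2,\dots,n-1$. Let $B(a_1,t)$ be the average of $U_T(a_1,b,t)$ over all $b$. A sum of nonnegative numbers is at least each of its terms, so
$$
U_T(a_1,b,t)\le K\,B(a_1,t).
$$
Let $p$ guarantee $v$, and let $s_1$ be its marginal on $A_1$. Taking expectations over $(a_1,b)\sim p$ gives
$$
v\le U_T(p,t)\le K\,B(s_1,t)\qquad\text{for every }t.
$$
By definition, $B(s_1,t)$ is the team's utility when player 1 plays $s_1$ and the other teammates play uniformly and independently. This profile therefore guarantees at least $v/K$, and it is computed in one pass over $p$. $\square$

**Proof of Theorem 3.** Number the teammates so that $\mu_1$ is smallest. Then $\rho=\mu_2\cdots\mu_{n-1}$.

*The factor is at least $\rho$.* Every $b$ has probability at least $\rho$ under $\hat s_{-1}$, so
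$$
\rho\,U_T(a_1,b,t)\le U_T(a_1,\hat s_{-1},t).
$$
Take expectations under an optimal correlated strategy, as above. It follows that the first linear program of player 1 has value at least $\rho v_C\ge\rho v_M$. The first round achieves at least this value, and later rounds do not decrease it.

*The factor is at most $\rho$.* Choose $c\in A_T$ with $\hat s_i(c_i)=\mu_i$ for all $i$, and put $z_i=\mathbf 1[a_i=c_i]$. We first construct $W:A_T\to[0,\infty)$ such that
$$
W(c)=1,\qquad W(a_i,\hat s_{-i})=\rho\quad\text{for all }i\in T,\ a_i\in A_i. \tag{1}
$$
If $\rho=0$, at least two of the $\mu_i$ vanish, and $W=\prod_{i\in T}z_i$ satisfies (1). If $\rho>0$, we use a formula suggested by the standard maximal coupling of the indicators $z_i$:
$$
W=\prod_{i\in T}z_i+\rho(1-z_1)\prod_{j=2}^{n-1}f_j,
\qquad
f_j=\frac{1-\mu_1z_j/\mu_j}{1-\mu_1}.
$$
For $j\ge2$ we have $\mu_j>0$ and $\mu_1\le\mu_j\le1/2$. So $f_j$ is well defined and nonnegative, and its mean under $\hat s_j$ is $1$. Now $W(c)=1$, and the rest of (1) follows from
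$$
W(a_1,\hat s_{-1})=\rho z_1+\rho(1-z_1)=\rho,
$$
$$
W(a_j,\hat s_{-j})=\rho\,\mu_1z_j/\mu_j+\rho(1-\mu_1)f_j=\rho\qquad(j\ge2).
$$

For $\varepsilon>0$, define the nonnegative payoffs
$$
U_T(a,t)=W(a)+\varepsilon\sum_{j\in T}\big(1+\mathbf 1[a_j=t]-\hat s_j(t)\big).
$$
The pure profile $c$ shows that $v_M\ge1$. By (1), for every teammate $i$ and every mixed strategy $x$ of that teammate,
$$
U_T(x,\hat s_{-i},t)=\rho+\varepsilon(n-1)+\varepsilon\big(x(t)-\hat s_i(t)\big).
$$
If $x\ne\hat s_i$, the last term is negative for some $t$. Thus $\hat s_i$ is the unique optimal strategy in the linear program of each teammate $i$. The algorithm never leaves $\hat s$, and its approximation ratio on this game is at most $\rho+\varepsilon(n-1)$. Letting $\varepsilon\to0$ proves the claim. Dividing all payoffs by the largest one places these games in $[0,1]$ without changing the ratio. $\square$
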